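# Fair Coins Are the Wrong Coins: The Regret of Coin-Flip Exploration Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Coin-Flipping Networks (CFNs) estimate visit counts by regressing on $d$ random labels, and have recently been placed inside the selection rule of Monte Carlo tree search. The regret theory offered for this design assumes exact counts. We ask *which labels the network should use, and what it costs to count with them.* For every fixed $d\ge3$ and a perfectly trained network, the answer depends on Diophantine approximation. Fair coins minimize the variance of the estimator but give linear expected regret. The best symmetric labels give regret of order $T^{2/(d+2)}$. Coins with badly approximable biases, which may be arbitrarily close to fair, give regret $O((\log T)^{2+2/d})$, and no label distribution has a smaller exponent. Typical runs obey a universal law: in bandits and in trees, each term of the exact-count regret is multiplied by an independent $\chi^2_{d-2}/d$ variable.

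## 1 Introduction

Optimistic search explores an action until its visit count is large enough to rule the action out (Auer et al., 2002; Kocsis and Szepesvári, 2006). In language reasoning, many branches express one strategy, so counts ought to be shared. Zhang et al. (2026) share them through a Coin-Flipping Network (Lobel et al., 2023). They support their method, LPC-MCTS, by proving that shared counts reduce regret from $2\log T\sum_c m_c/\Delta_c$ to $2\log T\sum_c 1/\Delta_c$, where group $c$ has $m_c$ equivalent actions and gap $\Delta_c$.

That theorem gives the search the true count of each group. A CFN supplies only the squared length of an average of random labels. This estimates the inverse count without bias at any fixed sample size, and Lobel et al. (2023) show that fair coins minimize its variance. During search, however, the sample size is not fixed. The search leaves an action when its estimate becomes small, and an action that is not visited draws no new labels to correct the estimate.

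Consider an action whose first two label vectors are opposite. Its pseudo-count is infinite after two visits, and if its first two rewards are poor, it is never tried again. Continuous labels replace exact cancellation by near cancellation, which is also costly. Our remedy is to *bias the coins irrationally*. The number of heads is an integer, so it must then stay some distance from its expectation on every run.

| Source of counts | Best order of expected regret |
|---|---|
| Exact counts | $\log T$ |
| $d$ fair coins, or any rational biases | $T$ |
| $d$ Gaussian labels (optimal among symmetric laws) | $T^{2/(d+2)}$ |
| $d$ badly approximable coins (optimal exponent among all laws) | $(\log T)^{2+2/d}$ |

We make three contributions.

- We find the limit law of regret under CFN counts, for every label distribution, in both the bandit and the tree model of Zhang et al. (2026).
- We prove that no fixed label distribution gives logarithmic expected regret, and that the exponent of $\log T$ is at least $2+2/d$.
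- We attain this exponent with explicit coins and determine the exponent of every bias vector. Three coins suffice for polylogarithmic regret at all horizons.

## 2 Preliminaries

### 2.1 Bandits with shared counts

We use the grouped bandit of Zhang et al. (2026). There are $K\ge2$ groups. Group $c$ has $m_c$ actions, whose rewards are independent draws from one law on $[0,1]$ with mean $\mu_c$. Group 1 consists of the unique optimal action, and $\Delta_c=\mu_1-\mu_c>0$ for $c\ge2$. Let $N_c(t)$ count the selections of group $c$ in the first $t$ rounds, and put

$$
\mathcal R(T)=\sum_{c\ge2}\Delta_cN_c(T),\qquad R(T)=\mathbb E\,\mathcal R(T).
$$

### 2.2 Coin-Flipping Network

Fix $d\ge3$. A *label law* is a distribution $\nu$ on $\mathbb R^d$ with mean zero and identity covariance. Every selection draws a new label from $\nu$, independently of the rewards and the other labels. Let $S_c(n)$ be the sum of the first $n$ labels of group $c$.

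A perfectly trained CFN outputs the mean label of each group. This holds, for example, for a least-squares linear head when each group has one representation and these representations are linearly independent. The score after $n$ visits is

$$
u_c(n)=\frac{\|S_c(n)\|^2}{d\,n^2},\qquad \mathbb E\,u_c(n)=\frac1n,
$$

and the pseudo-count is $1/u_c(n)$. We drop the subscript for a generic label sequence.

The search tries each action once. In each later round $t$ it selects an action $a$, in group $c(a)$, that maximizes

$$
\widehat\mu_a(t-1)+b_t\big(u_{c(a)}(N_{c(a)}(t-1))\big),\tag{1}
$$

where $\widehat\mu_a$ averages the rewards of $a$ alone.

The *standard bonus* is $b_t(u)=\sqrt{\beta_tu}$, usually with $\beta_t=2\log t$. A schedule $\beta_t$ is *regular* if it is nondecreasing, unbounded and regularly varying with index less than one.

For lower bounds we allow more. A deterministic bonus $b_t:[0,\infty)\to[0,\infty)$ is *admissible* if it is nondecreasing in $t$ and $u$, and there is $L>1$ such that $b_t(Lu)\ge2b_t(u)$ for all $t,u$. This covers every finite sum of terms $\beta_tu^s$ with $s>0$ and nondecreasing $\beta_t\ge0$.

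## 3 Methodology

### 3.1 Irrational coins

For $p\in(0,1)^d$, the *$p$-coin law* has independent coordinates

$$
z_j=\frac{B_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad B_j\sim\mathrm{Bernoulli}(p_j).
$$

Fair coins correspond to $p_j=1/2$. Write $\|x\|_{\mathbb Z}$ for the sup-norm distance from $x$ to $\mathbb Z^d$. Since head counts are integers and $p_j(1-p_j)\le1/4$, every outcome satisfies $\|S(n)\|\ge2\|np\|_{\mathbb Z}$. Therefore, if $\inf_n n^w\|np\|_{\mathbb Z}>0$, there is $\kappa>0$ such that

$$
u(n)\ge\kappa\,n^{-\alpha}\quad\text{for all }n\text{ and all outcomes},\qquad \alpha=2+2w.\tag{2}
$$

We use two classical theorems (Schmidt, 1980, Chapter II).

- **Dirichlet.** For every $x\in\mathbb R^d$, infinitely many $n$ satisfy $\|nx\|_{\mathbb Z}\le n^{-1/d}$.
- **Perron.** If $1,p_1,\dots,p_d$ is a basis of a real number field of degree $d+1$, then $p$ is *badly approximable*: $\inf_n n^{1/d}\|np\|_{\mathbb Z}>0$.

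In particular, for any rational $\eta\in(0,1/4)$, the biases

$$
p_j=\tfrac12+\eta\,2^{j/(d+1)},\qquad j=1,\dots,d,\tag{3}
$$

satisfy (2) with $\alpha=2+2/d$.

### 3.2 Certified counts

Under (2), the number $(\kappa/u)^{1/\alpha}$ never exceeds the true count. Substituting it into UCB1 gives the admissible *certified bonus*

$$
b_t(u)=\sqrt{2\log t\,(u/\kappa)^{1/\alpha}}.\tag{4}
$$

It uses neither the horizon nor the gaps, and the architecture and loss of the network are unchanged.

## 4 How the Labels Determine Regret

We first describe typical runs. Let $E$ be the event that $S_c(n)\ne0$ for all $c$ and all $n\ge1$. It has positive probability for every label law, and probability one for labels with a density and for irrational coins.

**Theorem 1 (Limit law of regret).** *Use any label law and the standard bonus with a regular schedule. Conditionally on $E$,*

$$
\frac{\mathcal R(T)}{\beta_T}\ \Longrightarrow\ \sum_{c=2}^K\frac{\xi_c}{d\,\Delta_c},
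$$

*where the $\xi_c$ are independent $\chi^2_{d-2}$ variables.*

At deterministic sample sizes, $n\,u(n)$ converges in law to $\chi^2_d/d$. Letting the search choose the sample size thus removes exactly two degrees of freedom. With $d=20$, as in LPC-MCTS, each regret term is multiplied by a factor with mean $0.9$ and standard deviation $0.3$, and this fluctuation does not vanish as $T$ grows.

**Typical versus expected regret.** The expectation is governed by rare cancellations among the labels. A single bandit exposes them for every label law.

**Theorem 2 (Lower bounds).** *Consider two actions, one with Bernoulli$(3/4)$ rewards and one with constant reward $1/2$. The following hold for every admissible bonus.*

1. *For the $p$-coin law with $p\in\mathbb Q^d$, $R(T)=\Omega(T)$.*
2. *For every label law invariant under $z\mapsto-z$, $R(T)=\Omega(T^{2/(d+2)})$.*
3. *For every discrete label law,*
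$$\limsup_{T\to\infty}\frac{R(T)}{(\log T)^{2+2/d}}>0 .$$
*For an arbitrary label law, the same holds with $\log T/\log\log T$ in place of $\log T$.*

For fair coins, the proof gives $R(T)\ge2^{-d-6}(T-2)$ whenever both actions receive the same nondecreasing function of their scores as a bonus. This covers the stabilizer and the learned parent normalizer of LPC-MCTS.

**Theorem 3 (Matching upper bounds).** *The following hold for every grouped bandit.*

1. *Gaussian labels and the standard bonus with $\beta_t=t^{2/(d+2)}$ give $R(T)=O(T^{2/(d+2)})$.*
2. *Coins satisfying (2) and the certified bonus give, for all $T\ge\sum_cm_c$,*
$$
R(T)\le\sum_{c=2}^K\left[C\,\Delta_c\Big(\frac{\log T}{\Delta_c^2}\Big)^{\alpha}+\frac{8m_c}{\Delta_c}\right],
$$
*where $C$ depends only on $p,\kappa,\alpha$. For the coins (3), $R(T)=O((\log T)^{2+2/d})$.*
3. *Coins satisfying (2) and the standard bonus, with a regular schedule such that $\beta_t/(\log t)^\alpha\to\infty$, give*
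$$
R(T)\sim\frac{d-2}{d}\,\beta_T\sum_{c=2}^K\frac1{\Delta_c}.
$$

The group sizes $m_c$ are absent from the leading terms, so the benefit of sharing survives.

**The exponent of each coin.** Let $\omega(p)$ be the supremum of the $w$ for which $\|np\|_{\mathbb Z}\le n^{-w}$ infinitely often.

**Corollary 4.** *For the $p$-coin law, the infimum of the $a$ such that some admissible bonus gives $R(T)=O(\log^aT)$ on every bandit equals $2+2\omega(p)$.*

Dirichlet's theorem and the Borel–Cantelli lemma give $\omega(p)=1/d$ for almost every $p$. It therefore suffices to draw the biases once, uniformly from any small cube around $(1/2,\dots,1/2)$. Appendices A–C contain the proofs.

**Extension to tree search.** In recursive UCT, every suboptimal group along the optimal path contributes its own independent $\chi^2_{d-2}/d$ factor. Fair coins give linear expected regret on a tree with three deterministic leaves, while the coins (3) permit polylogarithmic expected regret on every tree in the model. See Theorem 5 in Appendix D.

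## 5 Related Work

**Exploration by random-label regression.** Lobel et al. (2023) introduced the CFN and compared label laws by their variance at a fixed sample size. Our model is that of Zhang et al. (2026), with their exact shared counts replaced by CFN counts. The closest regret guarantee is by Ash et al. (2022). With $\Theta(\log(T/\delta))$ Gaussian regressors whose labels are never redrawn, they obtain regret $\tilde O(A\sqrt T)$ on $A$ arms with probability $1-\delta$. Linear ensemble sampling also keeps its perturbations, and recent work bounds the ensemble size needed for $\sqrt T$-type regret (Janz et al., 2024, 2026; Hwang and Oh, 2026). We hold the number of labels fixed and optimize their law. We know of no earlier polylogarithmic guarantee for a CFN of fixed size, or lower bound covering all label laws.

**Exact bandit asymptotics.** With true counts, the regret of UCB divided by $\log T$ has a deterministic limit (Fan and Glynn, 2022). Our pathwise comparison adapts their approach and its grouped version in Zhang et al. (2026). Losing the best action after a few poor rewards is a familiar source of lower bounds, used for instance by Kveton et al. (2019) for the naive bootstrap.

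**Random walks and arithmetic.** Lemma 6 is the late-return estimate of Dvoretzky and Erdős (1951). The Brownian identity in Lemma 7 is equivalent to the last-exit law of Getoor (1979). The dependence of small-ball probabilities on arithmetic structure is well known in Littlewood–Offord theory (Rudelson and Vershynin, 2008). What appears to be new is its role in the regret of count-based exploration.

## 6 Conclusion

A count estimator used for search should be judged by how soon it can report a large count. Fair coins can report an infinite count after two visits. Badly approximable coins cannot report count $x$ before order $x^{d/(2d+2)}$ visits, and the resulting regret exponent is optimal.

Our results concern a perfectly trained head and i.i.d. labels from a fixed law. The separations in expected regret are asymptotic and come from events that are rare when $d$ is large, so we make no claim about benchmark accuracy. We leave open the $\log\log T$ loss for non-discrete laws and the optimal expected regret in trees.

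## Appendix A. Proof of the limit law

Throughout the appendices, $C$ is a finite positive constant that may change between lines. It never depends on $T$, $n$ or $x$. Define

$$
\tau(x)=\min\{n\ge1:u(n)\le1/x\},
$$

the number of visits needed for the pseudo-count to reach $x$. We find its limit law and then compare the search with it.

### A.1 First passage of the pseudo-count

In this subsection, $E$ is the event that one label walk never returns to zero. We use Esseen's (1968) concentration bound: a walk in $\mathbb R^d$ whose step law is not supported on an affine hyperplane satisfies

$$
\sup_y\Pr(\|S(n)-y\|\le1)\le Cn^{-d/2}.\tag{5}
$$

As $d\ge3$, this gives $\sum_n\Pr(S(n)=0)<\infty$, and hence $\Pr(E)>0$.

**Lemma 6.** *For $r\ge1$ and $m\ge1$, $\ \Pr(\exists n\ge m:\|S(n)\|\le r)\le C(r/\sqrt m)^{d-2}$.*

*Proof.* Let $Z$ count the $n\ge m$ with $\|S(n)\|\le(1+\sqrt{2d})r$. Covering this ball by unit balls and summing (5) gives $\mathbb EZ\le Cr^dm^{1-d/2}$.

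For $0\le j\le r^2$, Markov's inequality gives $\Pr(\|S(j)\|\le\sqrt{2d}\,r)\ge1/2$. Apply the strong Markov property at the first $n\ge m$ with $\|S(n)\|\le r$. It shows that $\mathbb EZ$ is at least $r^2/2$ times the probability in the statement. ∎

**Lemma 7.** *Conditionally on $E$, $\ \tau(x)/x\Rightarrow\chi^2_{d-2}/d$ as $x\to\infty$.*

*Proof.* Let $W$ be standard Brownian motion in $\mathbb R^d$, and put

$$
Y_N=\sqrt N\min_{1\le n\le N}\frac{\|S(n)\|}{n},\qquad Y=\inf_{0<s\le1}\frac{\|W_s\|}{s}.
$$

Since $\tau(x)\le N$ exactly when $Y_N^2\le dN/x$, it suffices to show that $Y^2\sim\chi^2_{d-2}$ and that $Y_N\Rightarrow Y$ given $E$.

**The Brownian minimum.** By time inversion, $Y$ has the law of $\inf_{t\ge1}\|W_t\|$. Brownian motion started at radius $\rho>y$ reaches radius $y$ with probability $(y/\rho)^{d-2}$. Conditioning on $\|W_1\|$, the density of $Y$ is therefore proportional to

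$$
y^{d-3}\int_y^\infty\rho^{2-d}\,\rho^{d-1}e^{-\rho^2/2}\,d\rho=y^{d-3}e^{-y^2/2}.
$$

Thus $Y^2\sim\chi^2_{d-2}$.

**Late times.** Fix $\eta\in(0,1)$. Let $Y_{N,\eta}$ and $Y_\eta$ be the minima restricted to $n\ge\eta N$ and $s\ge\eta$. Donsker's theorem gives $Y_{N,\eta}\Rightarrow Y_\eta$. The limit is unchanged by conditioning on a positive-probability event determined by finitely many steps. Such events approximate $E$ in probability, so the convergence also holds given $E$.

**Early times.** Fix $y>0$, and let $A_N$ be the event that $\|S(n)\|\le yn/\sqrt N$ for some $n<\eta N$. For fixed $k$, the indices $n<2^k$ contribute $o(1)$ to $\Pr(A_N\cap E)$, because $S(n)\ne0$ on $E$.

For each block $2^j\le n<2^{j+1}$ with $k\le j\le\log_2(\eta N)$, apply Lemma 6 with $m=2^j$ and $r=\max\{1,2^{j+1}y/\sqrt N\}$. The bounds sum to at most $C\big(2^{-k(d-2)/2}+(y\sqrt\eta)^{d-2}\big)$. Letting $N\to\infty$ and then $k\to\infty$ gives

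$$
\limsup_N\Pr(A_N\mid E)\le C(y\sqrt\eta)^{d-2}.
$$

Every limit point of $\Pr(Y_N\le y\mid E)$ consequently lies between $\Pr(Y_\eta<y)$ and $\Pr(Y\le y)+C(y\sqrt\eta)^{d-2}$. Both bounds tend to $\Pr(Y\le y)$ as $\eta\downarrow0$. ∎

### A.2 A pathwise comparison

The next lemma is deterministic and serves for both bandits and trees.

**Lemma 8.** *Let $\beta_t$ be regular, and let $\Delta_c=\mu_1-\mu_c>0$ for $2\le c\le K$. Suppose that, after a finite initialization that visits every group, each round selects a group maximizing*

$$
G_c(t-1)+\sqrt{\beta_t\,u_c(N_c(t-1))}.
$$

*Assume that $G_c(t)\in[0,1]$, that $G_c(t)\to\mu_c$ if $N_c(t)\to\infty$, and that $0<u_c(n)=O(n^{-1}\log n)$. Then, for every $\varepsilon\in(0,1)$, every $c\ge2$ and all large $T$,*

$$
\tau_c\big((1-\varepsilon)\beta_T/\Delta_c^2\big)\le N_c(T)\le\tau_c\big((1+\varepsilon)\beta_T/\Delta_c^2\big)=O(\beta_T\log\beta_T).\tag{6}
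$$

*Proof.* **All counts diverge.** Divide the indices by $\sqrt{\beta_t}$. A group with bounded count then has a positive limiting index, and a group with unbounded count has limiting index zero. If groups of the first kind existed, they would receive all late selections, which is impossible. Hence $G_c(t)\to\mu_c$ for every $c$.

**Upper bound.** Fix $\delta\in(0,\Delta_c)$. Choose $t_0$, beyond the initialization, such that $G_1(t)-G_c(t)>\Delta_c-\delta$ for $t\ge t_0$. Selecting $c$ in a round $t\in(t_0,T]$ requires

$$
u_c(N_c(t-1))>(\Delta_c-\delta)^2/\beta_T.
$$

This fails when the count equals $n_T=\tau_c(\beta_T/(\Delta_c-\delta)^2)$. All scores are positive, so $n_T\to\infty$. For large $T$, the count can thus reach $n_T$ only after $t_0$, and cannot pass it by time $T$.

The assumption on the scores gives $\tau_c(x)=O(x\log x)$. In particular, $N_1(T)=T-o(T)$.

**Lower bound.** The bonus of group 1 is $O(\sqrt{\beta_t\log t/t})=o(1)$. For large $T$, group 1 is selected in some round $t\in((1-\delta)T,T]$. In that round, $\sqrt{\beta_tu_c(N_c(t-1))}\le\Delta_c+\delta$. Therefore

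$$
N_c(T)\ge\tau_c\big(\beta_{\lfloor(1-\delta)T\rfloor}/(\Delta_c+\delta)^2\big).
$$

Regular variation gives $\liminf_T\beta_{\lfloor(1-\delta)T\rfloor}/\beta_T\ge1-\delta$. Taking $\delta$ small proves (6). ∎

### A.3 Exact asymptotics

*Proof of Theorem 1.* Let $G_c$ be the largest empirical mean in group $c$. Rule (1) selects a group as in Lemma 8 and then an action attaining $G_c$. Write $\overline X_{a,n}$ for the mean of the first $n$ rewards of $a$.

Suppose $N_c(t)\to\infty$. Some action in the group is sampled infinitely often, so $\liminf G_c\ge\mu_c$ by the strong law. Each selection of the group with $G_c>\mu_c+\delta$ uses a new pair $(a,n)$ with $\overline X_{a,n}>\mu_c+\delta$, and almost surely there are finitely many such pairs. Since $G_c$ changes only at selections of the group, $G_c\to\mu_c$.

On $E$ the scores are positive, and the law of the iterated logarithm gives $u_c(n)=O(n^{-1}\log n)$. So (6) holds almost surely on $E$. The label sequences remain independent given $E$, because $E$ imposes a separate condition on each. Apply Lemma 7 jointly to the groups, on each side of (6), and let $\varepsilon\downarrow0$. ∎

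## Appendix B. Proof of the lower bounds

We use the two-action bandit of Theorem 2, whose gap is $1/4$.

### B.1 A finite-time trade-off

**Lemma 9.** *There is $C_0$, depending only on $\nu$ and $L$, such that for $1\le x\le T/4$ and $1\le n\le T/2$,*

$$
R(2T)\ge\min\Big\{\frac{x}{C_0},\ \frac T8\,4^{-n}\Pr\big(u(n)\le1/x\big)\Big\}.
$$

*Proof.* **Small bonus: $b_T(1/x)<1/2$.** Suppose the first $n$ rewards of action 1 are zero and $u_1(n)\le1/x$. This has probability $4^{-n}\Pr(u(n)\le1/x)$. If action 1 reaches $n$ visits, its index stays below $1/2$ through round $T$, whereas the index of action 2 is at least $1/2$. Hence $N_2(T)\ge T-n\ge T/2$, which gives the second term.

**Large bonus: $b_T(1/x)\ge1/2$.** Put $x'=x/L^2$. By Lemma 7, there are $x_0$ and $q>0$, depending only on $\nu$, such that $\Pr(\tau_2(x')>x')\ge q$ when $x'\ge x_0$. If $x'<x_0$, the initialization regret of $1/4$ suffices, so assume $x'\ge x_0$.

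Sample means form a reverse martingale, so Doob's inequality gives

$$
\Pr\Big(\sup_{k\ge T/2}u_1(k)>1/x\Big)\le 2x/T\le1/2.
$$

With probability at least $q/2$, therefore, $\tau_2(x')>x'$ and $u_1(k)\le1/x$ for all $k\ge T/2$.

On this event, suppose that $N_2(2T)\le x'$. Then action 1 is selected in some round $t\in(T,2T]$ with $N_1(t-1)\ge T/2$. Put $b=b_t(1/x)\ge1/2$. The index of action 1 is at most $1+b$. Action 2 has score above $L^2/x$, so its index is at least $1/2+4b>1+b$. This is a contradiction. Thus $N_2(2T)>x'$ on the event, and $R(2T)\ge qx'/8$. ∎

We record a consequence. Suppose $a>0$, $\ell(n)\ge n$, and

$$
\Pr\big(u(n)\le Cn^{-a}\big)\ge e^{-C\ell(n)}\quad\text{for infinitely many }n.\tag{7}
$$

Take $x=n^a/C$ and $T=\lceil e^{C'\ell(n)}\rceil$ with $C'$ large. Lemma 9 gives $R(2T)=\Omega(n^a)$ along these $n$. This is $\Omega((\log T)^a)$ if $\ell(n)=n$, and $\Omega((\log T/\log\log T)^a)$ if $\ell(n)=n\log n$.

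### B.2 Rational coins and symmetric laws

*Proof of Theorem 2(1).* Choose $n$ with $np\in\mathbb Z^d$. Then $\Pr(u(n)=0)>0$. Apply Lemma 9 with $x=T/4$ and use that $R$ is nondecreasing.

For fair coins, the first two rewards of action 1 are zero and its first two labels cancel with probability $2^{-d-4}$. Its score after two visits is then zero, so no common nondecreasing bonus can select it again. This gives $R(T)\ge2^{-d-6}(T-2)$. ∎

*Proof of Theorem 2(2).* Fix a cube of $\nu$-mass at least $1/2$. For $r\le1$, divide it into at most $Cr^{-d}$ cells $Q$ of diameter at most $r$. By symmetry and Cauchy–Schwarz, two independent labels satisfy

$$
\Pr(\|z+z'\|\le r)=\Pr(\|z-z'\|\le r)\ge\sum_Q\nu(Q)^2\ge r^d/C.
$$

Hence $\Pr(u(2)\le1/x)\ge x^{-d/2}/C$ for $x\ge1$. Apply Lemma 9 with $n=2$ and $x=T^{2/(d+2)}$. ∎

### B.3 Arbitrary label laws

*Proof of Theorem 2(3).* We verify (7) with $a=2+2/d$.

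**Points with enough nearby mass.** If $\nu$ is discrete, let $D$ be its set of atoms. Otherwise, let $D$ be the set of $y$ such that, for all large $j$, the dyadic cube of side $2^{-j}$ containing $y$ has mass at least $2^{-j(d+1)}$. Within one unit cube, the level-$j$ cubes violating this bound have total mass at most $2^{-j}$. By Borel–Cantelli, $\nu(D)=1$. For each $y\in D$ and all large $n$, the ball of radius $n^{-2}$ around $y$ has mass at least $n^{-2d-3}$.

**A simplex containing zero.** If $0\notin\operatorname{conv}D$, some $v\ne0$ satisfies $\langle v,y\rangle\ge0$ on $D$. Mean zero would force $\langle v,z\rangle=0$ almost surely, contradicting identity covariance. By Carathéodory's theorem, there are therefore $y_0,\dots,y_d\in D$ and weights $\lambda_i\ge0$ with

$$
\sum_{i=0}^d\lambda_i=1,\qquad \sum_{i=0}^d\lambda_iy_i=0.
$$

**Integer weights.** By Dirichlet's theorem, for infinitely many $n$ there are integers $n_1,\dots,n_d$ with $|n_i-n\lambda_i|\le n^{-1/d}$. Put $n_0=n-\sum_{i\ge1}n_i$, so that $|n_0-n\lambda_0|\le dn^{-1/d}$. For large $n$, every $n_i$ exceeds $-1$ and is thus nonnegative. Moreover,

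$$
\Big\|\sum_in_iy_i\Big\|=\Big\|\sum_i(n_i-n\lambda_i)y_i\Big\|\le Cn^{-1/d}.
$$

Fix a list of length $n$ containing $n_i$ copies of $y_i$. If each of the first $n$ labels lies within $n^{-2}$ of its entry in the list, then $\|S(n)\|\le Cn^{-1/d}+n^{-1}$, and so $u(n)\le Cn^{-2-2/d}$. This event has probability at least $e^{-Cn}$ when the $y_i$ are atoms, and at least $e^{-Cn\log n}$ in general. This proves (7) in both cases. ∎

## Appendix C. Proof of the upper bounds

### C.1 A finite-time bound

For $x>0$, let $U_c(x)=\#\{n:u_c(n)\ge1/x\}$. If $u(n)\ge1/x$, some coordinate of $S(n)$ has absolute value at least $n/\sqrt x$. Coin and Gaussian labels are sub-Gaussian, so

$$
\Pr(u(n)\ge1/x)\le2d\,e^{-n/(Cx)}.\tag{8}
$$

Since $U_c(x)^2\le\sum_n2n\,\mathbf 1\{u_c(n)\ge1/x\}$, it follows that for $x\ge1$,

$$
\mathbb EU_c(x)\le Cx,\qquad\mathbb EU_c(x)^2\le Cx^2.\tag{9}
$$

Fix $c\ge2$ and put $\varepsilon=\Delta_c/3$. Let $D_c$ count the pairs $(a,n)$ with $a$ in group $c$ and $\overline X_{a,n}>\mu_c+\varepsilon$. Hoeffding's inequality gives $\mathbb ED_c\le m_c/(2\varepsilon^2)$. Let $F(T)$ count the rounds up to $T$, after initialization, in which the optimal index is below $\mu_1-\varepsilon$.

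After initialization, any selection of group $c$ that is charged to neither $D_c$ nor $F(T)$ has bonus at least $\varepsilon$. Each selection of the group occurs at a different value of its count. Thus

$$
N_c(T)\le m_c+D_c+F(T)+\#\{n:b_T(u_c(n))\ge\varepsilon\}.\tag{10}
$$

A round counted by $F$ has optimal empirical mean below $\mu_1-\varepsilon$ and optimal bonus below 1. Rewards and labels are independent. For the standard bonus, a union bound over the optimal action's count therefore gives

$$
\mathbb EF(T)\le\sum_{2\le t\le T}\ \sum_{n\ge1}e^{-2n\varepsilon^2}\Pr\big(u(n)<1/\beta_t\big).\tag{11}
$$

### C.2 The resulting rates

*Proof of Theorem 3(1).* For Gaussian labels, $\Pr(u(n)<1/\beta)=\Pr(\chi_d^2<dn/\beta)\le C(n/\beta)^{d/2}$. Equations (9)–(11) give

$$
\mathbb EN_c(T)=O\Big(\beta_T+\sum_{t\le T}\beta_t^{-d/2}\Big)=O(T^{2/(d+2)}).\qquad∎
$$

*Proof of Theorem 3(2).* By (2), the certified bonus after $n$ visits is at least $\sqrt{2\log t/n}$. Hoeffding's inequality gives $\mathbb EF(T)\le\sum_tt\cdot t^{-4}\le2$.

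The last term of (10) equals $U_c(x)$ with $x=\kappa^{-1}(18\log T/\Delta_c^2)^\alpha$. Here $x\ge1$, since $\kappa\le\mathbb Eu(1)=1$. Apply (9), multiply by $\Delta_c$, and use $(m_c+2)\Delta_c+9m_c/(2\Delta_c)\le8m_c/\Delta_c$. ∎

*Proof of Theorem 3(3).* By (2), only $n>(\kappa\beta_t)^{1/\alpha}$ contributes to (11). This threshold divided by $\log t$ tends to infinity, so $\mathbb EF(\infty)<\infty$. By (10),

$$
\frac{N_c(T)}{\beta_T}\le\frac{m_c+D_c+F(\infty)}{\beta_T}+\frac{U_c(\beta_T/\varepsilon^2)}{\beta_T}.
$$

The first term tends to zero in $L^1$, and the second is bounded in $L^2$ by (9). Hence $\mathcal R(T)/\beta_T$ is uniformly integrable. Condition (2) also gives $\Pr(E)=1$, so the means converge in Theorem 1. Finally, $\mathbb E\xi_c=d-2$. ∎

*Proof of Corollary 4.* If $w>\omega(p)$, then $p\notin\mathbb Q^d$ and $\inf_nn^w\|np\|_{\mathbb Z}>0$. Theorem 3(2) gives the exponent $2+2w$.

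If $0<w<\omega(p)$, there are infinitely many $n$ for which some $k\in\{0,\dots,n\}^d$ satisfies $\|k-np\|_\infty\le n^{-w}$. The vector of head counts equals $k$ with probability at least $e^{-Cn}$, and then $u(n)\le Cn^{-2-2w}$. So (7) holds with $a=2+2w$ and $\ell(n)=n$. Let $w$ tend to $\omega(p)$. ∎

## Appendix D. Coin-Flip Counts in Recursive Tree Search

**Tree setting.** Following Zhang et al. (2026), take a finite rooted tree with deterministic leaf rewards in $[0,1]$, and let $V^*(v)$ be the best reward below $v$. The actions at each internal node are partitioned into groups. All children in group $c$ have the same optimal value $\mu_{v,c}$. The optimal action is unique and forms group 1. Put $\Delta_{v,c}=V^*(v)-\mu_{v,c}$, and let $P^*$ be the set of internal nodes on the optimal path.

**Selection and backup.** Each pair $(v,c)$ has its own label sequence. A simulation descends from the root to a leaf. Each node tries every action once and then applies (1), using the average terminal reward $\widehat Q(v,a)$ through an edge as its empirical mean.

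Let $\mathcal R_v(n)$ be the total shortfall from $V^*(v)$ over the first $n$ visits to $v$, and write $\mathcal R(T)$ for its value at the root. Let $E$ be the event that no label walk in the tree returns to zero.

**Theorem 5 (Coin-flip counts in trees).**

1. *Use any label law and the bonus $\sqrt{2u\log N(v)}$, where $N(v)$ counts earlier visits to $v$. Conditionally on $E$,*
$$
\frac{\mathcal R(T)}{2\log T}\ \Longrightarrow\ \sum_{v\in P^*}\sum_{c\ge2}\frac{\xi_{v,c}}{d\,\Delta_{v,c}},
$$
*with independent $\xi_{v,c}\sim\chi^2_{d-2}$.*
2. *There is a tree with three leaves on which fair coins give $\mathbb E\mathcal R(T)\ge2^{-d-2}(T-2)$ for every bonus that is nondecreasing in $u$.*
3. *Use coins satisfying (2) and a known horizon $T$. Put $a_1=1$, $a_{h+1}=\alpha a_h+2$ and $\Gamma_h=(\log T)^{a_h}$. At nodes of height $h$, use the bonus $\sqrt{\Gamma_h(u/\kappa)^{1/\alpha}}$. A tree of height $H$ then has $\mathbb E\mathcal R(T)=O((\log T)^{a_{H+1}})$.*

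*Proof.* **Recursive identities.** Suppose that, in $n$ visits to $v$, action $a$ with child $v_a$ is taken $k_a$ times and group $c$ is taken $N_{v,c}(n)$ times. As in Zhang et al. (2026), the definitions give

$$
\widehat Q(v,a)=V^*(v_a)-\frac{\mathcal R_{v_a}(k_a)}{k_a},\qquad
\mathcal R_v(n)=\sum_{c\ge2}\Delta_{v,c}N_{v,c}(n)+\sum_a\mathcal R_{v_a}(k_a).\tag{12}
$$

**Part 1.** We show by induction on height that, almost surely on $E$, every node has $\mathcal R_v(n)=O(\log^2(n+1))$. This is trivial for leaves and for nodes visited finitely often.

At any other node, let $G_c$ be the largest $\widehat Q(v,a)$ in group $c$. It never exceeds $\mu_{v,c}$. If the group is selected infinitely often, so is one of its actions, and (12) with the induction hypothesis gives $G_c\to\mu_{v,c}$. Lemma 8 therefore applies in the local time of $v$. It gives $N_{v,c}(n)=O(\log n\log\log n)$ for $c\ge2$, and (12) completes the induction.

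Each node of $P^*$ thus receives $T-o(T)$ visits, so its suboptimal counts satisfy (6) with $\beta_T=2\log T$. Each subtree branching off the optimal path receives $O(\log^2T)$ visits and has internal regret $O((\log\log T)^2)$. Unrolling (12) along $P^*$ expresses $\mathcal R(T)$ as the gap-weighted sum of these counts plus $o(\log T)$. Lemma 7 and independence finish the proof as for Theorem 1.

**Part 2.** Give the root two children: a leaf with reward $1/2$, and a node $w$ whose two leaves have rewards $0$ and $3/4$. After two visits, the edge to $w$ has value $3/8$. With probability $2^{-d}$ its first two labels cancel. It is then selected at most twice, and every other simulation costs $1/4$.

**Part 3.** By (8) and a union bound, with probability at least $1-1/T$ every label sequence in the tree satisfies $u(n)\le C\log T/n$ for all $n\le T$. We claim that on this event, for large $T$, each node of height $h$ has regret at most $\Gamma_{h+1}$ throughout the run. Leaves have zero regret.

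Let $v$ have height $h\ge1$. By induction and (12), its optimal edge after $k$ visits has value at least

$$
V^*(v)-\min\{1,\Gamma_h/k\}\ge V^*(v)-\sqrt{\Gamma_h/k}.
$$

By (2), the index of this edge is at least $V^*(v)$. Selecting a suboptimal group with count $n$ after initialization therefore requires $u(n)\ge\kappa(\Delta_{v,c}^2/\Gamma_h)^\alpha$. This forces $n\le C\,\Gamma_h^\alpha\log T$. By (12), the regret at $v$ is at most $C\,\Gamma_h^\alpha\log T$, which is below $\Gamma_{h+1}=\Gamma_h^\alpha\log^2T$ for large $T$.

The claim follows, and the complementary event adds at most 1 to the expected regret. ∎
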